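# The Price of 1-bit Quantization at Unbounded Dynamic Range

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the recovery of the signs and zeros of $N$ arbitrary linear features of a vector of unbounded size, from adaptive 1-bit measurements with Gaussian noise. For a $d$-sparse vector in $\mathbb R^D$ and unit-length features, we give an algorithm that takes $m+d\cdot\mathrm{polylog}(ND/\delta)$ measurements. With probability $1-\delta$, it finds the sign of every feature above $C\sqrt{\log(N/\delta)/m}$ in magnitude and reports every vanishing feature as zero. For unrestricted vectors, and any convex, downward closed constraint on the second moment of the sensing vectors, we determine the sample complexity of every spanning family of features up to logarithmic factors. Its ratio to the unquantized sample complexity tends to exactly $\pi/2$ as first the SNR and then $\delta$ tend to zero. If the mean square of a norm is constrained instead, the worst-case ratio at low SNR is the squared type 2 constant of that norm, up to logarithmic factors. Running time is not considered.**

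## I. Introduction

A 1-bit measurement [1] saturates, so the strong components of a signal hide the weak ones. Gupta, Nowak and Recht [2] showed that adaptivity overcomes this in support recovery. Their passive bound grows with the square of the dynamic range. Their adaptive algorithm deletes each discovered coordinate from later sensing vectors, and its cost does not depend on the dynamic range at all.

Deletion works because the quantities of interest are coordinates. In classification they are the scores of $N$ examples, and in analysis-sparse models they are the coefficients of a redundant transform. Such features are linearly dependent, and a weak one may be the difference of two enormous ones. We ask whether dynamic range is still harmless in this generality, and what is then lost by keeping one bit instead of a real number.

Earlier work treats noise and dynamic range separately. Adaptive 1-bit sensing [3] and active learning of halfspaces [4], [5] tolerate noise, but they estimate the whole vector. Resolving a weak feature this way costs about $d$ measurements per bit of dynamic range. Experimental design for linear features is well understood with real-valued responses [6], while the corresponding bounds for binary responses depend on the size of the parameter [7]. Point location algorithms need no bound on the dynamic range, and that of Hopkins, Kane, Lovett and Mahajan [8] is nearly optimal. However, they need exact signs. Repetition does not supply these under Gaussian noise, since a query can lie arbitrarily close to the decision boundary.

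We show that under second-moment constraints the two difficulties only add. One pays for the noise as an unquantized sensor would, up to the factor $\pi/2$ known from scalar estimation [9], plus an overhead nearly linear in the dimension. This covers both measurement models discussed in [2]. We also show that the conclusion fails for some other constraints, and we identify the geometric quantity responsible. To our knowledge, these are the first near-optimal bounds for general features under Gaussian noise that are free of the dynamic range.

## II. Main Results

The unknown vector is $\alpha\in\mathbb R^D$. A measurement with sensing vector $x$ returns
$$c(x)=\operatorname{sgn}(\langle\alpha,x\rangle+w),\tag{1}$$
where $w\sim N(0,1)$ is drawn afresh. An *unquantized* measurement returns $\langle\alpha,x\rangle+w$. We are given nonzero vectors $a_1,\dots,a_N$, and the *features* are $z_i=\langle a_i,\alpha\rangle$. Nothing bounds $\alpha$ or the ratios between features.

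We write $|\cdot|$ for the Euclidean norm and $g$ for a standard Gaussian vector. Constants $c,C$ are absolute, and $C_\varepsilon$ depends only on $\varepsilon$. Throughout, $0<\delta\le1/4$, $0<\varepsilon\le1/10$, and
$$L=\log(ND/\delta),\qquad \Psi_d=d\,L^2\log^2(2d).$$
A measurement is *standard* if, given the past, $x$ is either a fixed vector with $|x|\le1$ or a centered Gaussian with covariance $\preceq I$.

**Theorem 1.** *Given $d\le D$ and $m\ge1$, there is an algorithm that takes at most $m+C_\varepsilon\Psi_d$ standard measurements and returns $\hat z_1,\dots,\hat z_N\in[-\infty,\infty]$ with the following property. For every $\alpha$ with at most $d$ nonzero entries, with probability at least $1-\delta$, each infinite $\hat z_i$ has the sign of $z_i\neq0$, and each finite $\hat z_i$ satisfies*
$$|\hat z_i-z_i|\le\varepsilon|z_i|+(1+\varepsilon)\,|a_i|\sqrt{\frac{\pi\ell}{m}},\qquad \ell=\log\frac{4N}{\delta}.\tag{2}$$

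For comparison, least squares on unquantized measurements with $\sum_t x_tx_t^\top=mI$ has error bound $|a_i|\sqrt{2\ell/m}$. Theorem 1 is proved in Sections III and IV.

To discuss optimality, we drop the sparsity assumption and fix a tolerance $\mu>0$, so that $\mu^2$ is the SNR. A labeling $s\in\{-,0,+\}^N$ is *valid* if $s_i=+$ implies $z_i>0$, $s_i=-$ implies $z_i<0$, and $s_i=0$ implies $|z_i|<\mu$. An algorithm is *$\delta$-correct* if, for every $\alpha\in\mathbb R^D$, it returns a valid labeling with probability at least $1-\delta$.

Call $\alpha$ *separated* if each $z_i$ is zero or at least $\mu$ in magnitude. The only valid labeling is then the signed support of $z$. Let $m_{\rm bit}$ be the infimum, over $\delta$-correct algorithms, of the worst-case expected number of measurements on separated signals. Define $m_{\rm lin}$ likewise for unquantized measurements.

A *power constraint* requires $\mathbb E[xx^\top\mid\text{past}]\in\mathcal C$ for each measurement. Here $\mathcal C$ is a compact convex set of positive semidefinite matrices. It contains a nonsingular matrix, and it is downward closed: $0\preceq\Sigma'\preceq\Sigma\in\mathcal C$ implies $\Sigma'\in\mathcal C$. Bounded variance per coordinate and bounded total energy are examples. Following [6], put
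$$\rho(\alpha)=\inf_{\Sigma\in\mathcal C,\ \Sigma\succ0}\ \max_i\frac{a_i^\top\Sigma^{-1}a_i}{\max(|z_i|,\mu)^2},\qquad\rho=\rho(0).\tag{3}$$
Also put $\kappa_\delta=(1-2\delta)\log\frac{1-\delta}{\delta}$, so that $\kappa_\delta\sim\log(1/\delta)$ as $\delta\to0$.

**Theorem 2.** *Under any power constraint, the following hold.*

*(i) We have*
$$\pi\rho\,\kappa_\delta\le m_{\rm bit}\le(1+\varepsilon)\,\pi\rho\log\frac1\delta+C_\varepsilon\big(\rho\log(2N)+\Psi_D\big).\tag{4}$$
*The same bounds hold for $m_{\rm lin}$ with $2$ in place of $\pi$. Hence $m_{\rm bit}/m_{\rm lin}\to\pi/2$ as first $\mu\to0$ and then $\delta\to0$.*

*(ii) On each separated $\alpha$, every $\delta$-correct algorithm, even an unquantized one, takes at least $2\rho(\alpha)\kappa_\delta$ measurements on average. There is a $\delta$-correct 1-bit algorithm that, on every $\alpha$, with probability at least $1-\delta$ takes at most*
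$$Cr\big(\rho(\alpha)L_r+DL_r^2\log^2(2D)\big)$$
*measurements, where $r=\lceil\log(2+D\rho(\alpha))\rceil$ and $L_r=\log(NDr/\delta)$.*

If the $a_i$ span $\mathbb R^D$, separated signals have at least $2^D$ distinct labelings, so $\Omega(D)$ bits are needed. The overhead is therefore optimal up to logarithmic factors for every spanning family. Theorem 2 is proved in Section V.

A *norm constraint* requires $\mathbb E[\|x\|^2\mid\text{past}]\le1$ for a given norm $\|\cdot\|$. Define $\rho$ by (3) with $\mathcal C=\operatorname{conv}\{xx^\top:\|x\|\le1\}$, which need not be downward closed. The *type 2 constant* of the norm is the least $\tau$ such that
$$\mathbb E\Big\|\sum_jg_jx_j\Big\|^2\le\tau^2\sum_j\|x_j\|^2$$
for all finite sequences $(x_j)$.

**Theorem 3.** *Under a norm constraint, every family of features satisfies*
$$2\rho\kappa_\delta\le m_{\rm lin}\le C\big(\rho\log(N/\delta)+D^2\big),\qquad m_{\rm bit}\le C\big(\tau^2\rho\log(N/\delta)+\Psi_D\big).$$
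*For every norm there is a basis $a_1,\dots,a_D$ such that, for all $\mu$ and $\delta$,*
$$m_{\rm bit}\ge\frac{c\,\tau^2}{\log^4(2D)}\,\rho\,\kappa_\delta.\tag{5}$$

For the $\ell_2$, $\ell_\infty$ and $\ell_1$ norms, $\tau^2$ has order $1$, $\log (2D)$ and $D$, respectively. Under an $\ell_1$ constraint, quantization can thus cost a factor of nearly $D$ even with full adaptivity. Theorem 3 is proved in Section VI.

## III. Labeling the Strong Features

Figure 1 outlines the algorithm for Theorem 1. Its first half labels every feature that is far above the noise, without learning its size. The remaining features are then polynomially bounded. The second half builds a Gaussian sensing distribution that does not saturate and keeps almost all of the sensitivity to those features.

> 1. Find the large coordinates of $\alpha$ (Lemma 2).
> 2. Simulate noiseless point location on these coordinates, and label the strong features (Lemmas 3 and 4).
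> 3. Attenuate the directions that the weak features do not control (Lemma 5).
> 4. Attenuate the direction of the remaining signal (Lemma 6).
> 5. Take Gaussian measurements and correlate.

Fig. 1. The algorithm for Theorem 1.

By scaling, assume $|a_i|=1$. Let $\eta=(\delta/ND)^{C_0}$ for a large constant $C_0$. We call a quantity *polynomial* if it is at most $(ND/\delta)^C$. Steps 1–4 will involve polynomially many failure events, each of probability $O(\eta)$. For $C_0$ large (depending on $\varepsilon$ if necessary, with $C$ adjusted accordingly), their total probability is at most $\delta/2$. The algorithm is cut off if a failure makes it exceed its budget.

### A. Testing Magnitudes

**Lemma 1.** *Let $|x|\le1$ and $t\ge1$. With $O(L)$ measurements and error probability at most $\eta$, one can make one of two reports: "large", meaning $|\langle\alpha,x\rangle|\ge t$, together with the sign; or "small", meaning $|\langle\alpha,x\rangle|\le2t$.*

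*Proof:* Average $\lceil200\log(2/\eta)\rceil$ copies of $c(x/t)$. By Hoeffding's inequality, the average is within $0.1$ of $2\Phi(\langle\alpha,x\rangle/t)-1$ with probability at least $1-\eta$, where $\Phi$ is the normal distribution function. Report "large" if its magnitude exceeds $0.8$. This is correct because $2\Phi(1)-1<0.7$ and $2\Phi(2)-1>0.9$. ∎

We call this *testing $x$ at level $t$*. In the analysis we replace any false report by a true one, which changes the run only on the failure events.

### B. Finding the Large Coordinates

This step is a version of the tree search in [2].

**Lemma 2.** *With $O(dL^2)$ measurements one can find a set $J$ of at most $d$ coordinates such that $|\alpha_{J^c}|\le P_1:=8D^3/\eta$, except with probability $d\eta$.*

*Proof:* Start with $J=\emptyset$. Draw $x$ supported on $J^c$, with independent entries uniform on $[-D^{-1/2},D^{-1/2}]$. Test it at level $t=4^{\lceil\log_2D\rceil}\le4D^2$.

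If it is small, stop. By conditioning on all entries but one, we see that $|\langle\alpha,x\rangle|\le8D^2$ has probability at most $8D^{5/2}/\max_{j\notin J}|\alpha_j|$. This is at most $\eta$ when $|\alpha_{J^c}|>P_1$.

If it is large, halve its support to write $x=x'+x''$, and test $x'$ at level $t/4$. Either $|\langle\alpha,x'\rangle|\ge t/4$, or $|\langle\alpha,x'\rangle|\le t/2$ and so $|\langle\alpha,x''\rangle|\ge t/2$. Continue with the certified half, replacing $t$ by $t/4$. After at most $\lceil\log_2D\rceil$ steps we reach a nonzero coordinate of $\alpha$. Add it to $J$, and repeat unless $|J|=d$. ∎

### C. Running a Noiseless Algorithm in Noise

A *coarse oracle* for $\beta\in\mathbb R^k$ takes $u$ with $|u|\le1$ and returns $\pm1$. Its answer equals $\operatorname{sgn}\langle\beta,u\rangle$ whenever $|\langle\beta,u\rangle|\ge1$, and is otherwise arbitrary. An *exact query* returns the sign in $\{-,0,+\}$.

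The next lemma is the main step. It runs an arbitrary exact algorithm on a random perturbation of $\beta$. The perturbation cannot simply be drawn in advance, because the algorithm could steer its queries arbitrarily close to the perturbed point. Instead, whenever a query comes close, we commit to one exact linear relation. This can happen at most $k$ times.

**Lemma 3.** *Let $p\ge Ck$, $\sigma=p^2$ and $R=p^8$. Let $\beta\in\mathbb R^k$ have last coordinate $R$. Any randomized algorithm making at most $T$ exact queries can be simulated with $O(T+k\log p)$ calls to a coarse oracle for $\beta$. The law of the simulated output is within $O(T/p)$, in total variation, of the law of the output on input $\beta+\sigma g$.*

*Proof:* The simulator keeps a subspace $H$, initially $\mathbb R^k$. Let $P_H$ be the orthogonal projection onto $H$, and put
$$b=P_H\beta,\qquad e=P_He_k,\qquad\nu_H=N(b,\sigma^2P_H).$$
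The simulator knows $e$ but not $b$. We will maintain $|b-\beta|\le p^4$, so that $|b_k/R-1|\le p^{-4}$.

*Answering a query $x$.* If $P_Hx=0$, answer $0$. Otherwise let $u=P_Hx/|P_Hx|$. For $|\lambda|\le1$, calling the oracle on $(u-\lambda e)/2$ gives the sign of $\langle b,u\rangle-\lambda b_k$ whenever this number has magnitude at least $2$. Make the calls at $\lambda=\pm\lambda_0$, where $\lambda_0=p^3/R$.

If the call at $\lambda_0$ returns $+$, answer $+$. Failing that, if the call at $-\lambda_0$ returns $-$, answer $-$. In either case $\langle b,u\rangle$ has the answered sign and magnitude at least $p^3/2$.

Otherwise, bisect $[-\lambda_0,\lambda_0]$ down to length $1/R$, keeping the oracle answer $+$ on the left and $-$ on the right. After $O(\log p)$ calls this gives $\hat\lambda$ with
$$|\hat\lambda|\le\lambda_0,\qquad|\langle b,u\rangle-\hat\lambda b_k|\le4.\tag{6}$$
Draw $\xi\sim N(0,1)$, and abort if $|\xi|>p$. Set $\lambda=\hat\lambda+\sigma\xi/R$, answer $\operatorname{sgn}\lambda$, and replace $H$ by
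$$H_\lambda=H\cap(u-\lambda e)^\perp.$$

Call this last case a *commitment*. In it $|\lambda|\le2p^{-5}$, so $|u-\lambda e|=1+O(p^{-5})$. The dimension of $H$ drops by one, and $b$ moves by
$$\frac{|\langle b,u\rangle-\lambda b_k|}{|u-\lambda e|}\le6p^3.$$
There are at most $k$ commitments. This proves both the invariant and the bound on the number of calls.

*Comparing the laws.* In experiment $j$, simulate the first $j$ queries, then draw $\gamma\sim\nu_H$ for the current $H$, and answer all later queries exactly according to $\gamma$. Experiment $0$ is the run on $\beta+\sigma g$, and experiment $T$ is the simulation. It suffices to show that experiments $j-1$ and $j$ are within $O(1/p)$.

We may make the oracle calls for query $j$ in both experiments. Condition on their answers and on the preceding history. If there is no commitment, the two experiments differ only when $\gamma$ disagrees with the simulated answer. By Chebyshev's inequality this has probability at most $4/p^2$.

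Suppose there is a commitment. Ignore the abort, which has probability at most $p^{-2}$. Experiment $j$ draws $\gamma$ from the mixture $\nu'$ of the laws $\nu_{H_\lambda}$, which we compare with $\nu_H$.

The vectors $u$ and $e$ are linearly independent, since $|e|\le|u|$, $|\langle b,u\rangle|\le3p^3$ and $\langle b,e\rangle=b_k\ge R/2$. Almost every $\gamma\in H$ therefore lies in exactly one $H_\lambda$, namely that with $\lambda=\langle\gamma,u\rangle/\gamma_k$. The gradient of this function on $H$ is $(u-\lambda e)/\gamma_k$.

Let $\phi$ be the standard normal density and $f_\lambda$ the density of $\nu_{H_\lambda}$ on $H_\lambda$. By the coarea formula, $\nu'$ has density
$$\frac R\sigma\,\phi(\xi)\,f_\lambda(\gamma)\,\frac{|u-\lambda e|}{|\gamma_k|},\qquad\xi=\frac{R(\lambda-\hat\lambda)}\sigma.$$
By Pythagoras' theorem, $\nu_H$ has density
$$\frac1\sigma\,\phi(s)\,f_\lambda(\gamma),\qquad s=\frac{\lambda b_k-\langle b,u\rangle}{\sigma|u-\lambda e|}.$$
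Hence
$$\frac{d\nu_H}{d\nu'}=\frac{\phi(s)}{\phi(\xi)}\cdot\frac{|\gamma_k|}{R\,|u-\lambda e|}.\tag{7}$$

With $\nu'$-probability $1-O(p^{-2})$ we have $|\xi|\le p$ and $|\gamma_k-R|\le2p^4$. On this event (6) gives $|s-\xi|=O(p^{-2})$, so (7) equals $1+O(1/p)$. Thus $\nu'$ and $\nu_H$ are within $O(1/p)$ in total variation. On the same event $\gamma_k>0$, so the simulated answer $\operatorname{sgn}\lambda$ equals $\operatorname{sgn}\langle\gamma,x\rangle$. The two experiments are therefore within $O(1/p)$. ∎

### D. Creating an Offset

Lemma 3 needs a coordinate of known size, but (1) has no adjustable threshold. We obtain one from the signal when it is needed.

We use the following result [8, Theorem 1.5]. For any $N'$ vectors in $\mathbb R^k$, there is a randomized algorithm that makes $O(k\log^2(2k)\log(N'/\eta))$ exact queries and, on every input, finds the signs of all $N'$ inner products with probability at least $1-\eta$.

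**Lemma 4.** *Given $J$ as in Lemma 2, with $O(\Psi_d)$ measurements and error probability $O(\eta)$ one can, for every $i$, either find the sign of $z_i\ne0$ or certify $|z_i|\le P_2$. Here $P_2$ is polynomial.*

*Proof:* Let $k=|J|+1$. Let $T$ be the query bound above for the $2N$ vectors $(a_{i,J},\pm1)$. Take $p=CkT/\eta$, with $\sigma$ and $R$ as in Lemma 3. We implement a coarse oracle for
$$\beta=(\alpha_J/\theta,\ R)\quad\text{for some fixed }\theta\in[5P_1,\,80RP_1].$$
For $u=(x,t)$ we have $\langle\beta,u\rangle=\langle\alpha,x\rangle/\theta+tR$.

First try $\theta=\theta_1:=20RP_1$. Test $x$ at level $\theta_1/4$. If it is small, then $|\langle\alpha,x\rangle|/\theta_1\le1/2$, and we may answer $\operatorname{sgn}t$ (either sign if $t=0$). If it is large, test it again at level $2R\theta_1$. If it is still large, we may answer with its sign.

In the remaining case we have found $x_0=\pm x$ with $\theta_1/4\le\langle\alpha,x_0\rangle\le4R\theta_1$. Abandon the run and restart, with fresh randomness and $\theta=\langle\alpha,x_0\rangle/R$. This value is unknown, but it lies in the required interval. Now
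$$\langle\beta,u\rangle=\langle\alpha,x+tx_0\rangle/\theta.$$
Since $\theta>4$, testing $(x+tx_0)/2$ at level $1$ always implements the oracle, with an arbitrary answer when the report is "small".

There are at most two runs, and each call costs $O(L)$ measurements. The total is $O((T+k\log p)L)=O(\Psi_d)$. To bound the error of the first run, imagine that it continues with correct answers instead of being abandoned. Lemma 3 then applies to each run.

Except with probability $O(\eta)$, we therefore obtain the signs of $\langle\gamma,(a_{i,J},\pm1)\rangle$ for some $\gamma$ with $|\gamma-\beta|\le R/4$. These inner products are within $R/2$ of $\langle a_{i,J},\alpha_J\rangle/\theta\pm R$.

If $\langle\gamma,(a_{i,J},-1)\rangle>0$, then $\langle a_{i,J},\alpha_J\rangle>\theta R/2>P_1$, and so $z_i>0$. Symmetrically, $\langle\gamma,(a_{i,J},1)\rangle<0$ implies $z_i<0$. If neither holds, then $|z_i|\le\frac32\theta R+P_1\le P_2:=121R^2P_1$. ∎

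We set $\hat z_i=\pm\infty$ for the features whose signs were found. The others are *weak*.

## IV. Measuring the Weak Features

### A. Attenuating the Uncontrolled Directions

Projecting onto the span of the weak features does not prevent saturation. They may be nearly dependent, so the projection of $\alpha$ can still be arbitrarily large. We use a regularized projection.

**Lemma 5.** *There is a known matrix $0\preceq G\preceq I$ such that $\omega=G\alpha$ has $|\omega|\le P_2\sqrt{N/\varepsilon}$. Each weak feature can be written as $z_i=\langle\tilde a_i,\omega\rangle$, with $\tilde a_i$ known and $|\tilde a_i|^2\le1+\varepsilon$.*

*Proof:* Let $Q=\varepsilon^{-1}\sum_{i\text{ weak}}a_ia_i^\top$ and $G=(Q(I+Q)^{-1})^{1/2}$. Then $|\omega|^2\le\alpha^\top Q\alpha\le NP_2^2/\varepsilon$. Each weak $a_i$ lies in the range of $G$, so we may take $\tilde a_i=G^+a_i$, where $+$ denotes the pseudoinverse. Since $Q\succeq a_ia_i^\top/\varepsilon$, we get $|\tilde a_i|^2=1+a_i^\top Q^+a_i\le1+\varepsilon$. ∎

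### B. Attenuating the Remaining Signal

For a matrix $0\prec M\preceq I$, the measurement $y=c(GMg)$ is standard. With $v=M\omega$, Gaussian integration by parts gives
$$h:=\mathbb E[yg]=\sqrt{\frac2\pi}\,\frac{v}{\sqrt{1+|v|^2}}.\tag{8}$$
We shrink $M$ along $\omega$ until $v$ is small. This is a form of localization [4], and each step uses the projection estimator of [10].

**Lemma 6.** *With $C_\varepsilon dL^2$ measurements and error probability $C_\varepsilon L\eta$, one can find $0\prec M\preceq I$ such that $|M\omega|\le\varepsilon$ and, for all $a$,*
$$|M^{-1}a|\le(1+\varepsilon)|a|+\frac{12}\varepsilon|\langle a,\omega\rangle|.\tag{9}$$

*Proof:* Fix $M$. The vector $h$ lies in a known union of $\binom Dd$ subspaces of dimension at most $d$. Let $\bar h$ be the average of $yg$ over $C_\varepsilon dL$ measurements, and let $\hat h$ be a nearest point to $\bar h$ in this union. Then $|\hat h-h|^2\le2\langle\bar h-h,\hat h-h\rangle$.

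For each unit vector $n$, the variable $y\langle n,g\rangle$ has the magnitude of a standard normal, so it is subgaussian. Take a union bound over $1/2$-nets of the unit spheres of all sums of two of the subspaces. This gives $|\hat h-h|\le\varepsilon^2/200$ with probability at least $1-\eta$. By (8), there are two cases:

* if $|\hat h|\le\varepsilon/2$, then $|v|\le\varepsilon$;
* otherwise $|v|\ge\varepsilon/4$, and $\hat v=\hat h/|\hat h|$ is within $\varepsilon/8$ of $v/|v|$.

Apply this for $j=0,1,\dots$ to
$$M_j=I-(1-2^{-j})u_ju_j^\top,$$
starting from any unit vector $u_0$. Stop in the first case. In the second, let $u_{j+1}$ be the unit vector along $M_j^{-1}\hat v$.

If we stop at $j=0$, then $M=I$ satisfies (9). Otherwise $\omega\ne0$, and we let $s_j$ be the sine of the angle between $u_j$ and $\omega$. We claim that every index $j\ge1$ that is reached satisfies
$$s_j\le\varepsilon2^{-j},\qquad2^j\le12|\omega|/\varepsilon.\tag{10}$$

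Suppose that $s_j\le2^{-j}$, as holds for $j=0$, and that we do not stop at step $j$. Then $\varepsilon/4\le|v|\le\sqrt2\,2^{-j}|\omega|$, which gives the second inequality for $j+1$. Write $\hat v=v/|v|+\zeta$, with $|\zeta|\le\varepsilon/8$. Then
$$M_j^{-1}\hat v=\frac\omega{|v|}+\zeta+(2^j-1)\langle\zeta,u_j\rangle u_j.$$
This vector has length at least $2^j(1/\sqrt2-\varepsilon/8)\ge2^{j-1}$. Its component orthogonal to $\omega$ has length at most $2|\zeta|\le\varepsilon/4$. This gives the first inequality for $j+1$.

By (10) and Lemma 5, the process stops within $C_\varepsilon L$ steps. At the last step,
$$|M_j^{-1}a|\le|a|+2^j|\langle a,u_j\rangle|\le|a|+2^js_j|a|+2^j\frac{|\langle a,\omega\rangle|}{|\omega|},$$
and (9) follows from (10). ∎

### C. The Final Estimate

*Proof of Theorem 1:* Take $m'=\max(m,\lceil C_\varepsilon L\rceil)$ measurements $y_t=c(GMg_t)$. For each weak feature, set
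$$\hat z_i=\sqrt{\frac\pi2}\ \frac1{m'}\sum_{t=1}^{m'}y_t\langle M^{-1}\tilde a_i,g_t\rangle.$$
By (8), its mean is $z_i/\sqrt{1+|M\omega|^2}$, which is within $\varepsilon^2|z_i|/2$ of $z_i$.

Each summand has the magnitude of a centered normal variable with standard deviation $|M^{-1}\tilde a_i|$. Let $1\le\ell\le\log(4N/\delta)$. By Bernstein's inequality, with probability at least $1-2e^{-\ell}$,
$$|\hat z_i-\mathbb E\hat z_i|\le\sqrt{\frac\pi2}\,|M^{-1}\tilde a_i|\Big(\sqrt{\frac{2\ell}{m'}}+\frac{C\ell}{m'}\Big)\le(1+\varepsilon)\sqrt{\frac{\pi\ell}{m'}}\,\Big((1+\varepsilon)^{3/2}+\frac{12|z_i|}\varepsilon\Big).$$
For $C_\varepsilon$ large, the term containing $|z_i|$ is at most $\varepsilon|z_i|/2$. Run the whole construction with $\varepsilon/4$ in place of $\varepsilon$. For each such $\ell$, the infinite estimates are then correct and the inequality in (2) holds for all finite ones with probability at least
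$$1-\delta/2-2Ne^{-\ell}.\tag{11}$$
Taking $\ell=\log(4N/\delta)$ completes the proof. ∎

## V. Power Constraints

### A. Upper Bounds

Let $\Sigma\in\mathcal C$ be nonsingular. Apply Theorem 1 with $d=D$ to the signal $\Sigma^{1/2}\alpha$ and the vectors $\Sigma^{-1/2}a_i$, replacing each sensing vector $x$ by $\Sigma^{1/2}x$. All second moments are then $\preceq\Sigma$, so the constraint is met. In (2), $|a_i|^2$ becomes $a_i^\top\Sigma^{-1}a_i$.

**Lemma 7.** *Given tolerances $t_i>0$, the number of measurements*
$$C\log(N/\delta)\max_i\frac{a_i^\top\Sigma^{-1}a_i}{t_i^2}+C\Psi_D$$
*suffices, with error probability at most $\delta$, to find for each $i$ either the sign of $z_i\neq0$ or a certificate that $|z_i|<t_i$.*

*Proof:* Take $\varepsilon=1/10$, and choose $m$ so that the last term of (2) is at most $t_i/4$. If $|\hat z_i|>t_i/4$, then $z_i$ has the sign of $\hat z_i$. Otherwise $0.9|z_i|\le t_i/2$. ∎

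*Proof of the upper bound in Theorem 2(i):* Choose $\Sigma$ attaining $\rho$ within a factor $1+\varepsilon$. Run Theorem 1 with error probability $\varepsilon\delta$ and
$$m=(1+C\varepsilon)\pi\rho\log(1/\delta)+C_\varepsilon\rho\log(2N).$$
For suitable constants, the last term of (2) is at most $(1-3\varepsilon)\mu$ when $\ell=\log(4N/(\varepsilon\delta))$, and at most $\varepsilon\mu$ when $\ell=\log(2N/\varepsilon)$.

Label feature $i$ by $\operatorname{sgn}\hat z_i$ if $|\hat z_i|>(1-3\varepsilon)\mu$, and by $0$ if $|\hat z_i|<2\varepsilon\mu$. By the first bound, all labels assigned are valid with probability at least $1-\varepsilon\delta$. If any feature is left unlabeled, apply Lemma 7 with $t_i=\mu$ and error probability $\delta/2$.

By the second bound and (11), a separated signal requires this last step with probability at most $2\varepsilon$. Its expected cost is thus at most $C\varepsilon\rho\log(N/\delta)+C\Psi_D$. Rescaling $\varepsilon$ gives (4).

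With unquantized data, use least squares on $m+C_\varepsilon(D+L)$ measurements drawn from $N(0,\Sigma)$. The usual bound on the smallest singular value of a Gaussian matrix gives (2) and (11) with $2$ in place of $\pi$. The same labeling argument applies. ∎

*Proof of the upper bound in Theorem 2(ii):* We use successive elimination, as in [6]. Let $\Sigma_0$ maximize the determinant on $\mathcal C$. First-order optimality gives $\operatorname{tr}(\Sigma_0^{-1}\Sigma)\le D$, and hence $\Sigma\preceq D\Sigma_0$, for all $\Sigma\in\mathcal C$. Put $U_i=(a_i^\top\Sigma_0^{-1}a_i)^{1/2}$.

In round $j=0,1,\dots$, apply Lemma 7 to the unlabeled features, with $t_i=2^{-j}U_i$ and error probability $\delta/(2(j+1)^2)$. Use a $\Sigma$ within a factor $2$ of optimal for that round. Keep all signs found, and assign $0$ to each feature certified with $t_i\le\mu$.

Suppose no round errs. Round $0$ costs $O(\Psi_D)$. A feature present in round $j\ge1$ has $\max(|z_i|,\mu)\le2^{1-j}U_i$. So the maximum in Lemma 7 is at most $8\rho(\alpha)$. The same inequality and $\Sigma\preceq D\Sigma_0$ give $\rho(\alpha)\ge4^{j-1}/D$. There are therefore $O(r)$ rounds. ∎

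### B. Lower Bounds

We use the standard change of measure [11]. Fix a separated $\alpha$, and suppose a $\delta$-correct algorithm takes $\bar m<\infty$ measurements on average. By convexity, $\mathbb E_\alpha\sum_tx_tx_t^\top=\bar m\bar\Sigma$ for some $\bar\Sigma\in\mathcal C$.

Suppose first that $\bar\Sigma$ is nonsingular, and let $i$ attain the maximum in (3) for $\bar\Sigma$. Choose a multiple $\Delta$ of $\bar\Sigma^{-1}a_i$ that moves $z_i$ to $0$ if $z_i\ne0$, and to $\mu$ if $z_i=0$. Then $\Delta^\top\bar\Sigma\Delta\le1/\rho(\alpha)$. If $\bar\Sigma$ is singular, mixing in a vanishing amount of a nonsingular member of $\mathcal C$ gives the same bound in the limit.

The unique valid labeling of $\alpha$ is invalid for $\alpha+\Delta$. The divergence between the two transcript laws is therefore at least $\kappa_\delta$. Each measurement, quantized or not, contributes at most $\langle\Delta,x\rangle^2/2$. Hence $\bar m\ge2\rho(\alpha)\kappa_\delta$.

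At $\alpha=0$, each bit is a fair coin. With $v=\langle\Delta,x\rangle$, its contribution is
$$-\tfrac12\log\big(1-(2\Phi(v)-1)^2\big)\le v^2/\pi,\tag{12}$$
by Pólya's inequality $(2\Phi(v)-1)^2\le1-e^{-2v^2/\pi}$ [12]. Hence $m_{\rm bit}\ge\pi\rho\kappa_\delta$. This completes the proof of Theorem 2. ∎

## VI. Norm Constraints

### A. Upper Bounds

The lower bound on $m_{\rm lin}$ above used only convexity, so it still holds. For the upper bound, write a nearly optimal $\Sigma$ as $\sum_jp_jx_jx_j^\top$, a convex combination of at most $D^2+1$ terms with $\|x_j\|\le1$. Measure each $x_j$ a total of $\lceil Cp_j\rho\log(N/\delta)\rceil$ times and apply least squares.

For $m_{\rm bit}$, apply Lemma 7 with $\Sigma/\tau^2$. By the definition of $\tau$, a Gaussian vector with this covariance has $\mathbb E\|x\|^2\le1$. By Jensen's inequality, so does any centered Gaussian with smaller covariance. A fixed $x$ with $xx^\top\preceq\Sigma/\tau^2$ is admissible too, because $\|x\|^2=\mathbb E\|g_1x\|^2$. This proves the first part of Theorem 3.

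### B. A Subspace of Expensive Vectors

An unquantized sensor can measure a large interfering signal and subtract it afterwards. A 1-bit sensor facing unbounded interference must instead keep its sensing vectors orthogonal to it. We show that when $\tau$ is large, there is a subspace in which all vectors are expensive. The argument is related to the theory of weak type 2 [13] and uses two classical results.

* The $M^*$ bound [14, Sec. 9.4]: for bounded $S\subset\mathbb R^n$ and $1\le j<n$, some subspace of codimension $j$ meets $S$ in a set of diameter at most $Cj^{-1/2}\,\mathbb E\sup_{x\in S}\langle g,x\rangle$.
* Pisier's inequality [15, Ch. 2]: if $f$ takes values in a $D$-dimensional normed space and $\Gamma=\mathbb E[f(g)g^\top]$, then $\mathbb E\|\Gamma g\|^2\le C\log^2(2D)\,\mathbb E\|f(g)\|^2$.

**Lemma 8.** *For any norm on $\mathbb R^D$, there are a subspace $W$ of dimension $k\ge1$ and a number $B>0$ such that*
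$$|x|^2\le\frac k{B^2}\|x\|^2\ \text{ on }W,\qquad B^2\ge\frac{c\,\mathbb E\|g\|^2}{\log^4(2D)}.$$

*Proof:* Let $B$ be the maximum, over nonzero subspaces $W$, of
$$\sqrt{\dim W}\ \min_{x\in W,\,|x|=1}\|x\|.$$
We claim that each subspace $E$ of dimension $n\ge1$ contains a subspace $F$ with $\dim F\ge cn$ and
$$(\mathbb E\|P_Fg\|^2)^{1/2}\le CB\log(2D).$$
Applying this repeatedly splits $\mathbb R^D$ into $O(\log(2D))$ such orthogonal subspaces. The triangle inequality then proves the lemma.

The claim is immediate for $n=1$. For $n\ge2$, let
$$S=\{x\in E:\ |x|\le1,\ \|x\|\le B\sqrt{2/n}\}.$$
By the definition of $B$, every subspace of $E$ of dimension $\lceil n/2\rceil$ contains a unit vector of $S$. The $M^*$ bound therefore gives $\mathbb E\max_{x\in S}\langle g,x\rangle\ge c\sqrt n$, for $g$ standard Gaussian in $E$.

Let $f(g)$ be a maximizer and $\Gamma=\mathbb E[f(g)g^\top]$. Then $\operatorname{tr}\Gamma\ge c\sqrt n$. By Bessel's inequality, the squared singular values of $\Gamma$ sum to at most $1$. The singular values exceeding $c/(2\sqrt n)$ sum to at least $c\sqrt n/2$, so by Cauchy–Schwarz there are at least $c^2n/4$ of them.

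Let $F$ be spanned by their left singular vectors. Then $P_F\preceq(4n/c^2)\Gamma\Gamma^\top$, and Pisier's inequality gives
$$\mathbb E\|P_Fg\|^2\le\frac{4n}{c^2}\,\mathbb E\|\Gamma g\|^2\le CB^2\log^2(2D).\qquad∎$$

### C. The Lower Bound

Choose vectors $x_j$ spanning $\mathbb R^D$, with $\sum\|x_j\|^2=1$ and $\mathbb E\|\sum g_jx_j\|^2\ge\tau^2/2$. Then $\sum x_jx_j^\top\in\mathcal C$. Change coordinates so that this matrix is $I$, and take $W$, $k$ and $B$ from Lemma 8. Thus $B^2\ge c\tau^2/\log^4(2D)$.

Let $a_1,\dots,a_D$ be an orthonormal basis whose first $k$ members span $W$. Since $I\in\mathcal C$, we have $\rho\le\mu^{-2}$.

Fix a $\delta$-correct algorithm that takes at most $\bar m$ measurements on average on each separated signal. Truncate it after $n$ measurements. Given its internal randomness, it has finitely many possible sensing vectors. By Fubini's theorem we can choose $v\in W^\perp$ so that, almost surely, each of these vectors outside $W$ has $\langle v,x\rangle\ne0$. We can also require $\langle v,a_i\rangle\ne0$ for all $i>k$.

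Consider the signals $Kv$ and $Kv+\mu a_i$, for $i\le k$. They are separated when $K$ is large. As $K\to\infty$, the transcript laws converge in total variation to laws $\mathbb P_0$ and $\mathbb P_i$. In all of these, a vector $x\notin W$ returns $\operatorname{sgn}\langle v,x\rangle$. A vector $x\in W$ returns a fair coin under $\mathbb P_0$, and $\operatorname{sgn}(\mu\langle a_i,x\rangle+w)$ under $\mathbb P_i$. By (12) and Lemma 8,
$$\sum_{i=1}^k\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{\mu^2}\pi\,\mathbb E_0\sum_t|x_t|^2\,\mathbf 1_{x_t\in W}\le\frac{\mu^2k\bar m}{\pi B^2}.$$
So some $i$ has divergence at most $\mu^2\bar m/(\pi B^2)$.

Consider the event that the algorithm stops within $n$ measurements and labels the first $k$ features $0$. It has probability at least $1-\delta-\bar m/n$ under $\mathbb P_0$, and at most $\delta$ under $\mathbb P_i$. Letting $n\to\infty$ gives
$$\bar m\ge\pi B^2\mu^{-2}\kappa_\delta\ge\pi B^2\rho\,\kappa_\delta.$$
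This is (5), and it completes the proof of Theorem 3. ∎

## VII. Discussion

The algorithm of [2] removes strong components before measuring. Our results show how far this principle extends. Under a power constraint, attenuation is always admissible, so the principle applies to arbitrary features and costs only $\pi/2$ in the noise-limited regime. Under a norm constraint, making a sensing vector orthogonal to the interference can increase its norm, and the type 2 constant measures the worst-case loss.

It was suggested in [2] that concentrating the sensing energy could save many measurements. For unrestricted signals, Theorem 2(ii) shows that a 1-bit sensor obtains, up to logarithmic factors and the overhead, every saving of this kind available to an unquantized sensor.

Several questions remain. The logarithmic factors in $\Psi_d$ and in (5) are unlikely to be optimal. Lemma 3 treats point location as a black box, so a better noiseless algorithm would reduce the overhead directly. Theorem 1 allows sparse signals, but our optimality results concern unrestricted ones, and a characterization for sparse signals under every power constraint is open. Finally, we have counted only measurements, and the projection in Lemma 6 is stated as an exhaustive search over supports.

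## References

[1] P. Boufounos and R. Baraniuk, "1-bit compressive sensing," in *Proc. CISS*, 2008.

[2] A. Gupta, R. Nowak, and B. Recht, "Sample complexity for 1-bit compressed sensing and sparse classification," in *Proc. IEEE ISIT*, 2010.

[3] R. Baraniuk, S. Foucart, D. Needell, Y. Plan, and M. Wootters, "Exponential decay of reconstruction error from binary measurements of sparse signals," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[4] P. Awasthi, M.-F. Balcan, and P. Long, "The power of localization for efficiently learning linear separators with noise," *J. ACM*, vol. 63, 2017.

[5] C. Zhang, J. Shen, and P. Awasthi, "Efficient active learning of sparse halfspaces with arbitrary bounded noise," arXiv:2002.04840, 2020.

[6] T. Fiez, L. Jain, K. Jamieson, and L. Ratliff, "Sequential experimental design for transductive linear bandits," in *Proc. NeurIPS*, 2019.

[7] K.-S. Jun, L. Jain, B. Mason, and H. Nassif, "Improved confidence bounds for the linear logistic model and applications to bandits," in *Proc. ICML*, 2021.

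[8] M. Hopkins, D. Kane, S. Lovett, and G. Mahajan, "Point location and active learning: Learning halfspaces almost optimally," arXiv:2004.11380, 2020.

[9] A. Kipnis and J. Duchi, "Mean estimation from one-bit measurements," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[10] Y. Plan, R. Vershynin, and E. Yudovina, "High-dimensional estimation with geometric constraints," arXiv:1404.3749, 2014.

[11] E. Kaufmann, O. Cappé, and A. Garivier, "On the complexity of best-arm identification in multi-armed bandit models," *J. Mach. Learn. Res.*, vol. 17, 2016.

[12] G. Pólya, "Remarks on computing the probability integral in one and two dimensions," in *Proc. Berkeley Symp. Math. Statist. Probab.*, 1949.

[13] V. Milman and G. Pisier, "Banach spaces with a weak cotype 2 property," *Israel J. Math.*, vol. 54, 1986.

[14] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

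[15] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.
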